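\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\pa}{\partial}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\f}{\varphi}

\title{Observability with finite loss of derivatives on almost every $C^r$ domain, and controllability of plates with or without structural damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $N\geq2$, and let $r\geq N+5$ be finite. For almost every bounded $C^r$ domain in $\R^N$, in the sense of an explicit random perturbation of the boundary, we prove that the Schr\"odinger and hinged plate equations are observable, with a finite loss of derivatives, in any time and from any open subset of the boundary or the interior. No geometric control condition is assumed. On such domains, one boundary control steers the undamped plate between any two states in a fixed Sobolev space. An underdamped plate is null controllable in large time if the structural damping is logarithmic, and in any time if it is $(-\Delta)^\alpha$, $0<\alpha<1$. We also obtain polynomial lower bounds for eigenfunctions, and polynomial decay of regular solutions of locally damped wave equations.
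\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected domain with boundary $\Gamma$ and outer normal $\eta$. Given $T>0$ and a nonempty open set $\Gamma_1\subset\Gamma$, put $\Sigma=\Gamma\times(0,T)$ and $\Sigma_1=\Gamma_1\times(0,T)$. Let $A=-\Delta$ with Dirichlet conditions. Its eigenvalues are denoted $\om_j$, its real orthonormal eigenfunctions $\f_j$, and $X^q$ is the space with norm $\|A^{q/2}u\|_{L^2}$. Consider the plate
\begin{equation}\label{plate}
\begin{gathered}
u_{tt}+A^2u+b(A)u_t=0,\\
u|_\Sigma=f1_{\Sigma_1},\qquad \Delta u|_\Sigma=g1_{\Sigma_1},\qquad (u,u_t)|_{t=0}=(u^0,u^1).
\end{gathered}
\end{equation}
The damping will be one of the following:
\begin{itemize}
\item[(D0)] $b=0$;
\item[(D1)] $b(\om)=\rho\log(1+\om)$, with $0<\rho\le2$;
\item[(D2)] $b(\om)=\rho\om^\alpha$, with $0<\alpha<1$ and $0<\rho<2\om_1^{1-\alpha}$.
\end{itemize}
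The bounds on $\rho$ ensure that no mode is overdamped. Solutions are defined through their Fourier coefficients,
\begin{equation}\label{modes}
u_j''+b(\om_j)u_j'+\om_j^2u_j=\int_{\Gamma_1}(g-\om_jf)\,\pa_\eta\f_j .
\end{equation}
For (D0) this is the usual solution by transposition. For (D2) it is the weak formulation that Avdonin and Edward \cite{AE} derive from their symmetry formula.

In \cite{AE}, the system is shown to be well posed on general $C^2$ domains for $\alpha<1/2$, but controllability is studied only on product domains and the disk. On a general domain, a mode of eigenvalue $\om$ can be as small as $e^{-c\sqrt\om}$ on $\Gamma_1$, and such weak damping does not make up for this. The purpose of this paper is to show that on a typical domain of finite smoothness the loss is only a power of $\om$. Thus, for data of finite Sobolev regularity, no damping is needed at all.

We first say what ``typical'' means. Let $\Gamma_0$ be the boundary of a smooth bounded connected domain, with normal $\eta_0$ and a tubular neighborhood of radius $d_0$. For each $j$, let $\{\chi_{j,l}\}_l$ be a nonnegative smooth partition of unity on $\Gamma_0$ with $O(2^{j(N-1)})$ members. We assume their supports have diameter $O(2^{-j})$ and bounded overlap, and that $\|\chi_{j,l}\|_{C^i}\le C_i2^{ij}$. Fix an integer $r\ge N+5$, a number $\mu>r$, and $V_0\in C^r(\Gamma_0)$ with $\sup|V_0|<d_0$. Set
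\begin{equation}\label{model}
V=V_0+\sum_{j\ge j_0}2^{-\mu j}\sum_l\xi_{j,l}\chi_{j,l},
\end{equation}
where the $\xi_{j,l}$ are independent and uniform on $[-1,1]$, and $\sup|V_0|+\sum_{j\geq j_0}2^{-\mu j}<d_0$. Let $\Omega_V$ be the domain bounded by $\{y+V(y)\eta_0(y)\}$. A property holds for {\em almost every $C^r$ domain} if, for each choice of these data, $\Omega_V$ has it with probability one. This follows the idea of prevalence \cite{HSY}. In particular, such domains are dense in the $C^r$ topology.

\begin{thm}\label{control}
For almost every $C^r$ domain there exists $s<\infty$ such that the following holds for all $\Gamma_1$ and all $T>0$. Let $(u^0,u^1)\in X^q\times X^q$, and assume one of:

A) (D0) and $q\ge s$; \quad B) (D1) and $q+\rho T>s$; \quad C) (D2) and $q\in\R$.

\noindent
Then there exists $f\in L^2(\Sigma_1)$, of norm at most $C(\|u^0\|_{X^q}+\|u^1\|_{X^q})$, such that the solution of (\ref{plate}) with $g=0$ satisfies $u(T)=u_t(T)=0$. The same is true with the roles of $f$ and $g$ exchanged. In case A, every final state in $X^q\times X^q$ can be reached.
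\end{thm}

This follows from an observability estimate. Put
$$\lambda^\pm(\om)=-b(\om)/2\pm i\sqrt{\om^2-b(\om)^2/4},\qquad\lambda_j^\pm=\lambda^\pm(\om_j).$$
Let $\B u$ denote either $\pa_\eta u|_{\Gamma_1}$, or $u|_O$ for a nonempty open set $O\subset\Omega$, with the $L^2$ norm.

\begin{thm}\label{obs}
For almost every $C^r$ domain and every $\B$, there exists $s<\infty$ with the following property. For each of the dampings above and all $T,\ep>0$, there exists $C$ such that all finite sums $w=\sum c_j^\pm e^{\lambda_j^\pm t}\f_j$ satisfy
\begin{equation}\label{obsineq}
\sum_{j,\pm}\om_j^{-s}e^{-\ep b(\om_j)}|c_j^\pm|^2\le C\int_0^T\|\B w\|^2dt .
\end{equation}
For boundary observation, $s$ does not depend on $\Gamma_1$.
\end{thm}

\begin{cor}\label{cor}
For almost every $C^r$ domain, the following hold.

A) With $\B,s,T$ as above, $\|u\|_{X^{-s}}^2\le C\int_0^T\|\B e^{itA}u\|^2dt$ for $u\in X^2$. In particular, $\|\B\f_j\|\ge c\,\om_j^{-s/2}$.

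B) Let $0\le a\in L^\infty(\Omega)$ be bounded away from zero on some nonempty open set. There exists $\delta>0$ such that the energy of the solution of $v_{tt}+Av+av_t=0$ is at most $Ct^{-\delta}(\|v(0)\|_{X^2}^2+\|v_t(0)\|_{X^1}^2)$.
\end{cor}

Some domains must be excluded. On the ball in $\R^3$, the lowest eigenfunction with angular part $(x_1+ix_2)^l$ has $\om\sim l^2$, and its normal derivative is $O(e^{-cl})$ on a small polar cap. Our exponent $s$ is large and depends on $\mu$. We make no claim about its optimal value, or about $r=\infty$.

The main ingredients are two spectral estimates. Throughout, $k$ is large, $k^2$ is an integer, and
$$n=k^{N-1},\qquad E(R)=\mathrm{span}\{\f_j:|\om_j-k^2|\le R\},\qquad Z=\frac{A-k^2}{4\sqrt k}.$$

\begin{thm}\label{cluster}
For almost every $C^r$ domain and every $\B$, there exists $M$ such that, for all large $k$,
$$\|u\|_{L^2(\Omega)}\le k^M\sup_{p\ge0}\|\B Z^pu\|,\qquad u\in E(\sqrt k/2).$$
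For boundary observation, $M$ does not depend on $\Gamma_1$, and the estimate holds on $E(\sqrt k)$.
\end{thm}

\begin{prop}\label{count}
Let $\gamma=1/(2\mu)$ and $\kappa=\gamma/(50N)$. Almost surely, for all large $k$,
\begin{equation}\label{few}
\dim E(k^{1-\gamma})\le nk^{-\kappa}.
\end{equation}
\end{prop}

The idea behind Theorem \ref{cluster} is that the roughness of $\Gamma$ scatters a polynomially small part of each wave, and that this part is unlikely to be cancelled. Suppose a wave is extremely small on $\Gamma_1$. Using billiard paths, we show it is small on all of $\Gamma$ except for a set of measure $O(k^{-\kappa/2})$. We then shrink this set by a power of $k$ at a time, until it is empty. Since the number of steps is bounded, the total loss is polynomial.

The paper is arranged as follows. After reviewing the literature, we prove Proposition \ref{count} and construct two families of test solutions in Section 2. Theorem \ref{cluster} is proved in Section 3, and the remaining results in Section 4. The appendix contains the proofs of a covering lemma and a lemma on billiards.

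\subsection{Literature review}

The undamped plate and Schr\"odinger equations are exactly controllable under the geometric control condition, by Lebeau \cite{L1}. Without that condition, results are known in special geometries, such as rectangles \cite{J}, the disk \cite{ALM}, and domains with strictly convex obstacles \cite{Bu}. For an arbitrary smooth domain and control region, Laurent and L\'eautaud \cite{LL} prove observability with a loss $e^{Ck}$ at frequency $k$. The ball shows that this cannot be improved in general. Similarly, the general decay rate for damped waves is logarithmic \cite{L2}.

For structural damping, Miller \cite{M} obtains interior null controllability on general domains when the dissipation dominates $e^{Ck}$, which requires $\alpha>1/2$. Boundary control with fractional damping is studied in \cite{AE}, and for beams in \cite{AE2}. We do not use Proposition 3 of \cite{AE}, a polynomially weighted lower bound for arbitrary sums of eigenfunctions on a subrectangle. As stated, it fails for a nonzero function vanishing on that subrectangle. Theorem \ref{cluster} may be viewed as a substitute for it.

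Qualitative generic results for plates appear in \cite{OZ}. Random perturbations are used to delocalize eigenfunctions in \cite{CG} and \cite{IV}, where the perturbation is respectively nonlocal and frequency dependent. We know of no published polynomial estimate, from arbitrary open sets, for generic domains.

Our combination of nets and small ball estimates is modelled on the work of Rudelson and Vershynin on random matrices \cite{RV}. Proposition \ref{count} adapts Wegner's averaging \cite{W}. Lemma \ref{sparse} is a metric analogue of the count of low weight codewords in \cite{KPS}. Its proof uses reweighting of leverage scores, as in \cite{C}, and volume sampling, as in \cite{AB}.

\section{Spectrum, boundary traces, and test solutions}

\subsection{Notation and trace estimates}

The function $V$ ranges over a compact subset of $C^r(\Gamma_0)$, and constants are uniform in $V$ unless stated otherwise. We identify $\Gamma$ with $\Gamma_0$. Write $\N=k^{-1}\pa_\eta$, $\psi_j=\N\f_j$, and $D(R)=\{z\in\mathbb C:|z-k^2|<R\}$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The norms of $H^i(\Gamma)$ and $H^i(\Omega)$, with each derivative multiplied by $k^{-1}$, are $\|\cdot\|_i$ and $\|\cdot\|_{i,\Omega}$.

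A subset of $\Gamma$ is {\em separated} if its points are at least $1/k$ apart. A {\em cell} is a Voronoi cell of a fixed maximal separated set, so it has measure $\asymp1/n$. For a union $U$ of cells, $\#U$ is their number. We fix a smooth function $0\le\vartheta_U\le1$, with $|\nabla^i\vartheta_U|\le C_ik^i$, which vanishes within distance $1/k$ of $U$ and equals one outside a union $U'$ of $C\#U$ cells.

For $\X$ separated, let $Rg=(n^{-1/2}g(x))_{x\in\X}$. The Sobolev inequalities on balls of radius $1/k$ give
\begin{equation}\label{sample}
|Rg|^2\le C\|g\|_0\|g\|_N,\qquad |g|^2+k^{-2}|\nabla g|^2\le Cn\|g\|_N^2 .
\end{equation}
We will often use that an operator $S$ has norm at most $\ep$ on a subspace of codimension at most $\|S\|_{HS}^2/\ep^2$.

\begin{lemma}\label{rellich}
i) For $v\in H^2(\Omega)$, $\ \|\N v\|_0\le C(\|v\|_1+\|v\|+k^{-1}\|(\Delta+k^2)v\|)$.

ii) If $(\Delta+z)h=0$ with $z\in D(k)$, then $\|h\|_{N+2,\Omega}+\|\N h\|_N\le C(\|h\|_{N+2}+\|h\|)$.

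iii) On $E(k)$, $\ \|u\|_{N+4,\Omega}+\|\N u\|_{N+2}\le C\|u\|$. On $E(ck)$, $\ \|u\|\le C\|\N u\|_0$.
\end{lemma}
Proof: These are standard; see \cite{LLT,BH}. Part i) is Rellich's identity for a vector field extending $\eta$. The interior bounds are elliptic regularity. For the higher boundary norms, apply i) after $i$ tangential vector fields, whose commutator with $\Delta$ has order $i+1$. The last bound follows from Rellich's identity for $x\cdot\nabla$, namely
$2k^2\|u\|^2=\int_\Gamma x\cdot\eta\,|\pa_\eta u|^2+O(k\|u\|\,\|(\Delta+k^2)u\|)$. $\Box$

\medskip
By iii) and (\ref{sample}),
\begin{equation}\label{point}
\sum_{|\om_j-k^2|\le k}\big(\psi_j(x)^2+k^{-2}|\nabla\psi_j(x)|^2\big)\le Cn,\qquad x\in\Gamma .
\end{equation}

\begin{lemma}\label{solve}
Let $0<\delta\le1$, and let $g:D(\delta k)\to H^{N+2}(\Gamma)$ be holomorphic, with $\int_\Gamma g(\om_j)\psi_j=0$ whenever $\om_j\in D(\delta k)$. Then the solution of $(\Delta+z)h=0$, $h|_\Gamma=g(z)$, is holomorphic on $D(\delta k)$, and on $D(\delta k/2)$,
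$$\|h\|_{N+2,\Omega}+\|\N h\|_N\le C\delta^{-1}\sup_{D(\delta k)}\|g\|_{N+2}.$$
\end{lemma}
Proof: Green's formula gives
\begin{equation}\label{coef}
(z-\om_j)\int_\Omega h\f_j=k\int_\Gamma g(z)\psi_j,
\end{equation}
so the poles are removable. By Lemma \ref{rellich} i), $\N(A-z)^{-1}$ has norm at most $C/|\Im z|$. By duality, $\|h\|\le Ck\|g\|_0/|\Im z|$. On the circle $|z-k^2|=a$, with $a=3\delta k/4$, we have $|(z-k^2)^2-a^2|=2a|\Im z|$. Apply the maximum principle to $((z-k^2)^2-a^2)h$, and then Lemma \ref{rellich} ii). $\Box$

\medskip
To compare $\Omega=\Omega_V$ with $\Omega_{V+W}$, define a vector field by
$$Y(y+s\eta_0(y))=\phi(s-V(y))W(y)\eta_0(y),$$
where $\phi$ is a fixed cutoff with small support, equal to one near $0$. For small $W$, the map $\Phi=\mathrm{id}+Y$ takes $\Omega$ onto $\Omega_{V+W}$. The pullback $A_W$ of $-\Delta$ has coefficients analytic in $W$, and
\begin{equation}\label{AW}
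A_W=-\Delta-[Y\cdot\nabla,\Delta]+A',
\end{equation}
where $A'$ has order two and coefficients $O(\|W\|_{C^2}^2)$. For functions vanishing on the boundary, pulling back multiplies the normal derivative by $1+O(\|W\|_{C^1})$.

\subsection{Proof of Proposition \ref{count}}

Choose $j$ with $\delta=2^{-j}\asymp k^{-\gamma/8}$, and put $\ell=\delta^7$, $\beta=\ell\delta^{1/4}$, and $v_l=k\delta^\mu\xi_{j,l}$. Divide the range of each $v_l$ into intervals of length between $\ell$ and $2\ell$. We condition on the interval containing each $v_l$, and on all other levels in (\ref{model}). The $v_l$ remain independent and uniform.

We first estimate the mean of $\dim E(\beta k)$. Vary only $v=v_l$. Let $u,u'$ be unit vectors in the spaces $E(\beta k)$ for two values $v,v'$. Here $W=(v'-v)\chi_{j,l}/k$, so $\ep:=\|W\|_{C^3}\le C|v-v'|\delta^{-3}/k$. Put $\tilde u=u'\circ\Phi$ and $\hat u=\tilde u-Y\cdot\nabla\tilde u$. By (\ref{AW}),
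$$(\Delta+k^2)\hat u=-(A_W-k^2)\tilde u+A'\tilde u-Y\cdot\nabla(\Delta+k^2)\tilde u ,$$
which has norm $O(\beta k+k^3\ep^2)$. On $\Gamma$, $\hat u=-(Y\cdot\eta)\pa_\eta\tilde u$. Hence Green's formula for $u$ and $\hat u$ gives
$$\Big|\int \N u\,\N u'\,d\nu\Big|\le C\min\Big(1,\frac{\beta}{|v-v'|}+\delta\Big),\qquad d\nu=\chi_{j,l}\,\eta_0\cdot\eta\,dS .$$
We may take $\nu$ independent of $v$, since it changes by a factor $1+O(\delta)$.

Let $T_v$ be the map $\N:E(\beta k)\to L^2(\nu)$, and let $P$ be the mean of $T_vT_v^*$ over $v$. Schur's test for the kernel $T_v^*T_{v'}$ shows that $P$ has norm at most $C\delta^{1/4}\log k\le\delta^{1/5}$. Let $\Pi$ be the projection onto functions constant on pieces of diameter $\theta/k$, where $\theta=\delta^{1/(5N)}$. Its rank is $O(n\delta^{N-1}\theta^{1-N})$, and (\ref{point}) gives $\|(1-\Pi)T_v\|_{HS}^2\le Cn\delta^{N-1}\theta^2$. Thus $\mathrm{tr}\,P\le Cn\delta^{N-1}\theta$. Summing over $l$, and using $\|\psi_i\|_0\ge c$, we get
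$$\mathbb E\dim E(\beta k)\le Cn\delta^{1/(5N)}.$$

Now let $F=\sum_i\phi((\om_i-k^2)/(\beta k))$, with $\phi$ smooth and $1_{[-1/2,1/2]}\le\phi\le1_{[-1,1]}$. Along analytic eigenvalue branches, Hadamard's formula reads $\pa\om_i/\pa v_l=-k\int\chi_{j,l}\,\eta_0\cdot\eta\,\psi_i^2$. By (\ref{point}), changing $v_l$ changes $F$ by at most $c_l=C(\ell/\beta)n\delta^{N-1}$, and $\sum c_l^2\le Cn^2\delta^{1/2}$. The bounded differences inequality \cite{Mc} states that $\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/\sum c_l^2)$. Take $x=n\delta^{1/8}$. Outside an event of probability $\exp(-c\delta^{-1/4})$, we obtain $\dim E(\beta k/2)\le Cn\delta^{1/(5N)}$, which implies (\ref{few}). The Borel--Cantelli lemma completes the proof. $\Box$

\subsection{Test solutions vanishing on a small set}

From now on, $\tau=k^{-\kappa/(24N)}$. We first show that few waves concentrate on a small set.

\begin{lemma}\label{dim}
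If $\#U\le\tau^{2N}n$, then $\N:E(\tau k)\to L^2(\Gamma\setminus U)$ has at most $C\tau^2\#U$ singular values less than or equal to $\tau$.
\end{lemma}
Proof: Let $K(z)$ be the operator on $\Gamma$ whose kernel is the normal derivative, in $x$, of the outgoing fundamental solution of $-\Delta-z$. The jump relation gives $\psi_j=2K(\om_j)\psi_j$. Write $d=|x-y|$. Since $(x-y)\cdot\eta(x)=O(d^2)$, the kernel is $O(d^{2-N}(1+kd)^{(N-1)/2})$ for $z\in D(k)$. The coefficients in $K(z)=\sum((z-k^2)/k)^pK_p$ obey the same bound, and
$$\N u=2\sum_pK_p\,\N\big((A-k^2)/k\big)^pu,\qquad u\in E(\tau k).$$
The part of $K_p$ with $kd\le1$ has norm $O(1/k)$. The remaining part $K_p'$ has squared kernel $O(nd^{2-N})$. Also,
\begin{equation}\label{riesz}
\int_Ud^{2-N}dS(x)\le C|U|^{1/(N-1)} .
\end{equation}
Hence $\|1_UK_p'\|_{HS}^2\le C\#U$ and $\|1_UK_0'1_U\|_{HS}^2\le C\tau^2\#U$.

Let $m$ be the number of small singular values. On the span of their singular vectors, $\|1_U\N u\|_0\ge c\|u\|$. Taking Hilbert--Schmidt norms on this span gives
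$$c\sqrt m\le Ck^{-1}\sqrt m+C\|1_UK_0'1_U\|_{HS}+C\tau\sup_p\|1_UK_p'\|_{HS}.\quad\Box$$

Let $\X$ be separated and $F\subset\Gamma$. A {\em test system for $(\X,F)$} consists of a real Euclidean space $\G$ and linear maps $M:\G\to\mathbb C^\X$ and $f\mapsto h^f$ with the following properties. The function $h^f(z)$ is holomorphic in $z\in D(9\sqrt k)$ and solves $(\Delta+z)h^f=0$ in $\Omega$. Its trace vanishes outside $F$, and within distance $1/k$ of $\X$. Finally,
\begin{equation}\label{test}
\|h^f(z)\|_{N+2,\Omega}\le k^{2N}|f|,\qquad |R\N h^f(z)-Mf|\le o(1)|f| .
\end{equation}
In our constructions, $o(1)$ is bounded by a fixed negative power of $k$.

\begin{lemma}\label{small}
There is a real symmetric kernel on $\Gamma\times\Gamma$ whose restriction $M^\X$ to any separated set $\X$ satisfies the following.

i) At least $c\#\X$ eigenvalues of $M^\X$ are at least $1/2$.

ii) If $\X\subset U$ and $\#U\le\tau^{10N}n$, there is a test system for $(\X,\Gamma\setminus U)$ with $M=M^\X$, where $\G\subset\R^\X$ has codimension at most $C\tau^2\#U$.
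\end{lemma}
Proof: Let $B(t)=c_Nt^{-N/2}J_{N/2}(t)$, normalized by $B(0)=1$. This function and its derivatives are $O((1+|t|)^{-(N+1)/2})$ in horizontal strips. For $y\in\Gamma$,
$$H_y(z,x)=\sqrt n\,k\,B(\sqrt z\,d)\,(x-y)\cdot\eta(y)$$
solves $(\Delta+z)H_y=0$ in $\R^N$. For $x\in\Gamma$, set
$$M(z)_{xy}=n^{-1/2}\N H_y(z,x)=B(\sqrt zd)\,\eta(x)\cdot\eta(y)+\sqrt zB'(\sqrt zd)\frac{((x-y)\cdot\eta(x))((x-y)\cdot\eta(y))}d .$$
Our kernel is $M(k^2)$. For $|z-k^2|\le k$, the entries are $O((1+kd)^{-(N+1)/2}(1+kd^3))$, so the matrix restricted to $\X$ has squared Hilbert--Schmidt norm at most $C\#\X$. Its trace is $\#\X$, and i) follows by Cauchy--Schwarz.

For ii), let $H^f=\sum_{y\in\X}f_yH_y$ and $g_0=(1-\vartheta_U)H^f|_\Gamma$. On $\Gamma$, the factor $(x-y)\cdot\eta(y)$ vanishes to second order at $y$. Therefore tangential derivatives satisfy
$$|k^{-i}\nabla^iH_y|^2\le C(d+1/k)^{3-N}\le Cd^{2-N},\qquad i\le N+2.$$
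Give holomorphic functions the Hardy norm of $D(k)$, that is, their root mean square on its boundary. By (\ref{riesz}), the map $f\mapsto g_0$, with values normed by $\|\cdot\|_{N+2}$, has squared Hilbert--Schmidt norm at most $C\tau^{10}\#U$. Thus, on a subspace of codimension $C\tau^2\#U$, the Hardy norms of $g_0$ and $M(z)f$ are at most $\tau^4|f|$ and $\tau^{-1}|f|$, respectively.

We now correct $g_0$ so that Lemma \ref{solve} applies. Regard $\N$ as a map from $E(\tau k)$ to $L^2(\Gamma)$, and expand $g_0=\sum((z-k^2)/k)^pg_{0,p}$. The vector
$$v=\sum_{|\om_j-k^2|\le\tau k}\Big(\int_\Gamma g_0(\om_j)\psi_j\Big)\f_j=\sum_p\big((A-k^2)/k\big)^p\N^*g_{0,p}$$
has norm at most $C\tau^4|f|$. By Lemma \ref{dim} for $U'$, the operator $\N^*\vartheta_U\N$ has at most $C\tau^2\#U$ eigenvalues below $\tau^2$. We require $v$ to be orthogonal to their eigenvectors; this defines $\G$. Then $v=\N^*\vartheta_U\N v'$, with $v'$ linear in $f$ and $\|v'\|\le C\tau^2|f|$.

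Apply Lemma \ref{solve} with $\delta=\tau$ to $g_0-\vartheta_U\N v'$. The solution $\tilde h$ satisfies $\|\N\tilde h\|_N\le C\tau|f|$. The trace of $h^f=H^f-\tilde h$ vanishes wherever $\vartheta_U$ does, and the error in (\ref{test}) is $O(\tau+\tau^{-1}k^{-1/2})|f|$. $\Box$

\subsection{Test solutions along billiard paths}

A {\em path} is a finite billiard trajectory which is transversal to $\Gamma$ at every vertex. For $G\subset\Gamma$ open, let $G^*$ be the set of points that occur exactly once, and as an intermediate vertex, on some path with both ends in $G$. The condition $x\in G^*$ is open in $(x,V)$. The next lemma is proved in the appendix.

\begin{lemma}\label{billiard}
Almost surely there exists $I$ with the following property. For every nonempty open $G^{(0)}\subset\Gamma$, the sets $G^{(i+1)}=G^{(i)}\cup(G^{(i)})^*$ satisfy $G^{(I)}=\Gamma$.
\end{lemma}

\begin{lemma}\label{beams}
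Let $B\subset G^*$ be compact, $0<\kappa'\le\kappa$, and $\ep>0$. Assume (\ref{few}) and $\#U\le nk^{-\kappa'}$. Let $\X\subset B$ be separated and disjoint from $G\setminus U$, with $\#\X\ge nk^{-\kappa'+\ep}$. For large $k$, there is a test system for $(\X,G\setminus U)$ such that $\Re M$ has at least $c\#\X$ singular values greater than $c$. The constants depend on $G,B,\ep$, and are locally uniform in $V$.
\end{lemma}
Proof: By compactness, a fixed proportion of $\X$ lies in a small ball around the distinguished vertex of one of finitely many paths. Parametrize the nearby paths by their position and tangential momentum at this vertex. Their other vertices stay away from the ball. Let $\iota$ run over the $O(n)$ such paths given by a lattice of spacing $k^{-1/2}$.

We use Gaussian beams; see \cite{R}. A {\em packet} with center $(y_0,\xi)$ is a fixed cutoff times
$$a\,n^{1/4}\exp\big(ik[\xi\cdot(y-y_0)+\tfrac12S(y-y_0)\cdot(y-y_0)]\big)$$
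in a smooth chart of $\Gamma_0$. Here $|a|\asymp1$, and $S$ lies in a compact set of symmetric matrices with $\Im S>0$. In orthonormal coordinates $(s,x')$ along a chord with direction $\theta$, the function
$$a\,n^{1/4}\det(1+sS)^{-1/2}\exp\big(ik[s+\tfrac12S(1+sS)^{-1}x'\cdot x']\big),$$
cut off to a fixed thin tube, solves $(\Delta+k^2)u=O(1)$ in $L^2(\Omega)$. By Taylor's formula, its trace at each end is a packet, with error $O(k^{-1/2})$ in $\|\cdot\|_1$. Likewise, $\N u$ is $i\theta\cdot\eta$ times that packet, with error $O(k^{-1/2})$ in $\|\cdot\|_0$. By transversality, $a$ and $S$ on the next chord can be chosen to cancel the packet. The normal derivatives then add, since $\theta\cdot\eta$ changes sign.

We obtain functions $u_\iota$ with
$$k^{-1}\|(\Delta+k^2)u_\iota\|+\|u_\iota-g_\iota\|_1+\|\N u_\iota-p_\iota\|_0\le Ck^{-1/2}.$$
Here $g_\iota$ consists of two packets supported in a fixed compact subset of $G$, and $p_\iota$ has one packet at each vertex. For complex $f=(f_\iota)$, let $u^f,g^f,p^f$ be the corresponding linear combinations. The billiard map is a local diffeomorphism, so the centers at each vertex are $ck^{-1/2}$ apart. Before the cutoff, the inner products of the packets decay like $\exp(-ck\,\mathrm{dist}^2)$. Hence, by Schur's test,
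\begin{equation}\label{synth}
\|g^f\|_i+\|p^f\|_i\le C_i|f|\quad\mbox{for all }i,
\end{equation}
the norms being taken in the smooth charts. Set $Mf=Rp^f$, so that $M$ is bounded. In the small ball $\sum_\iota|p_\iota(x)|^2\ge cn$, so $\|M\|_{HS}^2\ge c\#\X$. Thus $|Mf|\ge c|f|$ on a complex subspace of dimension at least $c\#\X$.

Let $\G$ be obtained from this subspace by three restrictions. First, at the cost of $O(nk^{-1/2})$ dimensions,
$$k^{-1}\|(\Delta+k^2)u^f\|+\|u^f-g^f\|_1+\|\N u^f-p^f\|_0\le k^{-1/4}|f|.$$
Second, divide $U'$ into pieces of diameter $k^{-1-\ep/(2N)}$, and require $g^f$ to vanish to a high fixed order at one point of each. This costs $O(k^{\ep/2}\#U)$ dimensions, and by (\ref{synth}) gives $\|(1-\vartheta_U)g^f\|_1\le k^{-1/4}|f|$. Third, require $\int_\Gamma\vartheta_Ug^f\psi_j=\int_\Omega u^f\f_j=0$ for $\f_j\in E(k^{1-\gamma})$. By (\ref{few}), the total cost is $o(\#\X)$. Since $|\Re Mf|^2+|\Re M(if)|^2=|Mf|^2$, the claim about singular values follows.

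Let $h^f$ be given by Lemma \ref{solve}, with data $\vartheta_Ug^f$ and $\delta=k^{-\gamma}$. By (\ref{coef}), $e=h^f(k^2)-u^f$ is orthogonal to $E(k^{1-\gamma})$. Green's formula for $e$ and $(A-k^2)^{-1}\bar e$, followed by Lemma \ref{rellich} i), gives $\|e\|+\|\N e\|_0\le Ck^{\gamma-1/4}|f|$. Also $\|\N h^f\|_N\le Ck^\gamma|f|$ on $D(k^{1-\gamma}/2)$. By (\ref{sample}) and Cauchy's estimate, the error in (\ref{test}) is $O(k^{\gamma-1/8}+k^{2\gamma-1/2})|f|$. This suffices, as $\gamma<1/14$. $\Box$

\section{Proof of Theorem \ref{cluster}}

For $u\in E(2\sqrt k)$ and $x\in\Gamma$, put $\Psi_u(x)=\sup_{p\ge0}|\N Z^pu(x)|$. The phrase ``outside $m$ cells'' means outside some union of at most $m$ cells, which may depend on $u$.

\begin{prop}\label{steps}
There exists $C_1$, depending only on the data in (\ref{model}), with the following property. Fix $M_0\ge N+2$ and let $\sigma=k^{-M_0}$. Fix $G\subset\Gamma_0$ open, $B\subset\Gamma_0$ compact, and $0<\kappa''<\kappa'\le\kappa$. Almost surely, for all large $k$ and all real unit vectors $u\in E(\sqrt k)$:

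A) If $B\subset G^*$, and $\Psi_u\le\sigma^{C_1}$ on $G$ outside $nk^{-\kappa'}$ cells, then $\Psi_u\le\sigma$ on $B$ outside $nk^{-\kappa''}$ cells.

B) If $\Psi_u\le\sigma^{C_1}$ outside $m$ cells, where $m\le nk^{-\kappa/2}$, then $\Psi_u\le\sigma$ outside $\tau m$ cells.
\end{prop}

In part B there are too many possible sets of $m$ cells for a union bound. We use instead the following lemma, proved in the appendix.

\begin{lemma}\label{sparse}
Let $(\mathsf Y,\nu)$ be a measure space of mass at most $K$, divided into finitely many cells. Let $L$ map $\R^d$ linearly to real measurable functions on $\mathsf Y$, where $d\le k^N\le K$ and $\sup|La|\le K|a|$. Suppose that for every union $U$ of at most $d\tau^{-3/2}$ cells,
$$|a|\le K\|La\|_{L^2(\mathsf Y\setminus U)}\quad\mbox{on a subspace of codimension at most }C\tau^2\#U.$$
Let $0<t\le1/K$. For large $k$, the set of $a$ with $|a|\le K$ and $|La|\le t$ outside $m$ cells has a $K^Ct$-net with at most $2t^{-C\tau^{3/2}m}$ points.
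\end{lemma}

\subsection{Linearization}

Call $V$ {\em bad} if it satisfies (\ref{few}) and violates the assertion under consideration, for a given $k$ and, in part B, a given integer $m\geq 1$. These events are Borel, by continuity of eigenvalues and spectral projections. Put $\ell=\sigma^{C_1/2}$. We write $x\lesssim y$ for $x\le\sigma^{-C}y$, where $C$ does not depend on $C_1,M_0,G,B$. In particular, $k\lesssim1$. The constant $C_1$ will be chosen large compared with all these exponents.

Choose a level $j$ with $2^{-j}\asymp\sigma k^{-C_2}$, where $C_2=C_2(N)$ is large. Divide the range of each coefficient $2^{-\mu j}\xi_{j,l}$ into intervals of length between $\ell$ and $2\ell$. Condition on these intervals and on all other levels. If the resulting box contains a bad point $V_*$, we take $\Omega=\Omega_{V_*}$ as base domain. Every point of the box is $V_*+W$ with $\|W\|_{C^r}\lesssim\ell$. All probabilities below are conditional on the box.

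Choose a circle about $k^2$, of radius between $\frac32\sqrt k$ and $2\sqrt k$, at distance at least $k^{-N}$ from the spectrum of $A$. Let $P_W$ be the Riesz projection of $A_W$ for this circle, $E$ the real range of $P_0$, and $Z_W=(A_W-k^2)/(4\sqrt k)$. For $e\in E$, define
$$\F(W)e=\big(\N Z_W^pP_We\big)_{p\ge0}.$$
This is a function on $\Gamma\times\{0,1,\dots\}$, a space to which we give the measure $dS\otimes2^{-p}$ and the cells of $\Gamma$.

On the circle, $(z-A)^{-1}:H^N\to H^{N+2}$ has norm at most $k^C$. By a Neumann series, $\F$ is holomorphic for $\|W\|_{C^r}\le k^{-C}$, and its $p$th component is bounded in $C^1(\Gamma)$ by $k^C2^{-p}$. If $V_*+W$ is bad, with offending vector $u$, then $u\circ\Phi=P_We$ for some $e\in E$ with $\|e\|\le2$. We call $e$ a {\em witness}. It satisfies
\begin{equation}\label{witness}
\sup_p|\F(W)e|=(1+o(1))\Psi_u,\qquad|\F(W)e-\F(0)e|\lesssim\ell .
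\end{equation}

Fix $w\in E$ at distance $\lesssim\ell$ from some witness. Suppose that $\Psi_w\ge\sigma/2$ at given points in $m_1\geq1$ different cells. At such points the supremum is attained at some $p=O(\log k)$. Thus there are a single $p$, and a nonempty separated set $\X$ of at least $cm_1/\log k$ of these points, with
$$|\N Z^pw(x)|=\Psi_w(x)\ge\sigma/2,\qquad x\in\X .$$
For $x\in\X$, choose $\chi_x=\chi_{j,l}$ with $\chi_x(x)\ge c$. For $y\in\R^\X$, put
$$W_y=\sum_x\frac{y_x}{c_x}\chi_x,\qquad c_x=-k\sqrt n\,\N Z^pw(x)\int_\Gamma\chi_x\,\eta_0\cdot\eta .$$
Then $|c_x|^{\pm1}\lesssim1$. Freeze the coefficients of all other members of the partition. The remaining randomness is a vector $y$, uniform in a box whose sides lie between $\sigma^C\ell$ and $\sigma^{-C}\ell$. Define
$$L(e,y)=\F(0)e+\frac{d}{d\theta}\Big|_{\theta=0}\F(\theta W_y)w .$$
Let $\mathcal Y_w$ be the set of bad $y$ having a witness at distance $\lesssim\ell$ from $w$. For $y,y'\in\mathcal Y_w$, with perturbations $W,W'$ and witnesses $e,e'$, Taylor's formula gives
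\begin{equation}\label{diff}
|L(e-e',y-y')-\F(W)e+\F(W')e'|\lesssim\ell^2 .
\end{equation}

\begin{lemma}\label{green}
Given a test system for $(\X',F)$ with $\X'\subset\X$, there is a linear map $M':\G\to\R^{\X'}$, differing from $\Re M$ by $o(1)$ in norm, such that
$$|y\cdot M'f|\lesssim|f|\,\|L(e,y)\|_{L^2(F\times\{0,1,\dots\})},\qquad e\in E,\ y\in\R^{\X'} .$$
\end{lemma}
Proof: Let $\dot w_q$ be the derivative of $Z_W^qP_Ww$ at $W=0$ in the direction $W_y$, and put $\hat w_q=Z^qe+\dot w_q-Y\cdot\nabla Z^qw$. By (\ref{AW}),
$$(\Delta+k^2)\hat w_q=-4\sqrt k\,\hat w_{q+1},\qquad\hat w_q|_\Gamma=-kW_y\,\eta_0\cdot\eta\,\N Z^qw .$$
Expand $h^f=\sum\zeta^qh_q$, where $z=k^2+4\sqrt k\zeta$. Then $(\Delta+k^2)h_q=-4\sqrt k\,h_{q-1}$, with $h_{-1}=0$. Sum Green's formulas for the pairs $h_q,\hat w_{p+q}$. The interior terms telescope. Moreover, $Y$ vanishes near the support of $h_q|_\Gamma$. Therefore
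$$\sum_q\int_Fh_q\,L(e,y)_{p+q}=-k\sum_q\int_\Gamma W_y\,\eta_0\cdot\eta\ \N Z^{p+q}w\ \N h_q .$$
The left side has the required bound, by (\ref{test}) and $2^p\lesssim1$. On the right, replace the last two factors by their values at $x$ on the support of $\chi_x$. If $C_2$ is large, this makes an error $O(k^{-1}|y||f|)$. What remains is
$$\sum_xy_x\sum_q\gamma_{q,x}(R\N h_q)_x,\qquad\gamma_{q,x}=\frac{\N Z^{p+q}w(x)}{\N Z^pw(x)} .$$
Here $\gamma_{0,x}=1$ and $|\gamma_{q,x}|\le1$. By (\ref{test}) and Cauchy's estimates, this equals $y\cdot Mf+o(1)|y||f|$. Take real parts. $\Box$

\subsection{Proof of Proposition \ref{steps}, part A}

The open set of $V$ with $B\subset G^*$ is covered by countably many neighborhoods on which the constants of Lemma \ref{beams} are uniform. It suffices to consider bad points in one of them.

Fix the exceptional union $U$ of cells, and a point $w$ in an $\ell$-net of the ball of radius two in $E$. By (\ref{few}), there are at most $\ell^{-Cnk^{-\kappa'}}$ such pairs. Suppose this pair occurs for some bad point. By (\ref{witness}), $\Psi_w\lesssim\ell$ on $G\setminus U$, and $\Psi_w\ge\sigma/2$ at points of $B$ in more than $nk^{-\kappa''}$ cells. So Lemma \ref{beams} applies to $\X$. Together with Lemma \ref{green}, it gives an orthogonal projection $\Pi$ on $\R^\X$, of rank $d\ge cnk^{-\kappa''}/\log k$, such that $|\Pi y|\lesssim\sup_{G\setminus U}|L(e,y)|$.

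By (\ref{diff}), any two points of $\mathcal Y_w$ with exceptional set $U$ satisfy $|\Pi(y-y')|\lesssim\ell^2$. By the Cauchy--Binet formula, an orthonormal basis of the range of $\Pi$ has a $d\times d$ minor of modulus at least $(\#\X)^{-d/2}$. Integrating first in these $d$ coordinates, we see that such points have probability at most $(\sigma^{-C}\ell)^d\le\ell^{d/2}$. Since $nk^{-\kappa'}=o(d)$, the sum over all pairs $(U,w)$ is less than $k^{-3}$. This is summable over integers $k^2$. Proposition \ref{count} and the Borel--Cantelli lemma complete the proof. $\Box$

\subsection{Proof of Proposition \ref{steps}, part B}

By Lemma \ref{dim} and (\ref{few}), Lemma \ref{sparse} applies to $\F(0)$ on $E$. Hence, by (\ref{witness}), all witnesses lie at distance $\lesssim\ell$ from a set of at most $2\ell^{-C\tau^{3/2}m}$ points $w$. Fix such a point which is near a witness. We may choose $\X$ with $c\tau m/\log k\le\#\X\le m$. Let $\mathcal V\subset\R^\X$ be the subspace of dimension $d\ge c\#\X$ on which $M^\X\ge1/2$.

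Add an atom of mass one to the cell of each $x\in\X$, and extend $L(e,y)$ by giving it the value $y_x$ there. We claim that this extension $\tilde L$, on $E\oplus\mathcal V$, satisfies the hypothesis of Lemma \ref{sparse} with $K\lesssim1$.

Indeed, the sets $U$ in question have at most $2nk^{-\kappa/2}\tau^{-3/2}\le\tau^{10N}n$ cells. Let $\ep$ be the $L^2$ norm of $\tilde L(e,y)$ outside $U$. Let $y^U$ be the part of $y$ supported on $\X\cap U$, so that $|y-y^U|\le\ep$. Require $y^U$ to belong to the space $\G$ given by Lemma \ref{small} for $\X\cap U$. Lemma \ref{green}, with $f=y^U$, gives
$$y^U\cdot M^\X y^U\le o(1)|y|^2+\sigma^{-C}\ep|y| .$$
Since $y\in\mathcal V$, this implies $|y|\lesssim\ep$. Consequently $\|\N e\|_{L^2(\Gamma\setminus U)}\lesssim\ep$. By Lemma \ref{dim}, a further $C\tau^2\#U$ conditions give $\|e\|\lesssim\ep$. This proves the claim.

For $y,y'\in\mathcal Y_w$, (\ref{diff}) shows that $|\tilde L(e-e',y-y')|\lesssim\ell^2$ outside $3m$ cells. Thus each slice of $\mathcal Y_w$ parallel to $\mathcal V$ is covered by $2\ell^{-C\tau^{3/2}m}$ balls of radius $\lesssim\ell^2$. By Fubini's theorem, and after summing over $w$, the bad event has probability at most
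$$4\,\ell^{-C\tau^{3/2}m}\,\sigma^{-C\#\X}\,\ell^{c\#\X}.$$
Here we may use the same cardinality $\#\X$ for every $w$. Since $\tau^{3/2}m=o(\#\X)$, this is at most $\sigma\le k^{-N-2}$ when $C_1$ is large. Sum over $m\le n$ and conclude as in part A. $\Box$

\subsection{Boundary observation}

Let $I$ be as in Lemma \ref{billiard}, and take $G^{(0)}=\Gamma_1$. Working backwards from $G_I=\Gamma$, compactness gives open sets $G_i$ with
$$\overline{G_i}\subset G^{(i)},\qquad\overline{G_{i+1}}\setminus G_i\subset G_i^* .$$
We take them to be finite unions of balls from a countable base. Then only countably many cases of Proposition \ref{steps} are needed, and the null set is independent of $\Gamma_1$.

Fix $J$ with $n\tau^J<1$, and let $M=(N+2)C_1^{I+J}$. Suppose that a real unit vector $u\in E(\sqrt k)$ has $\Psi_u\le k^{-M}$ on $G_0$. Apply part A $I$ times, with exponents decreasing from $\kappa$ to $\kappa/2$. We find $\Psi_u\le k^{-(N+2)C_1^J}$ outside $nk^{-\kappa/2}$ cells. Applying part B $J$ times gives $\Psi_u\le k^{-N-2}$ everywhere, contradicting Lemma \ref{rellich} iii).

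Hence $|\N Z^pu|>k^{-M}$ at some point of $G_0$, for some $p$. By (\ref{sample}), the gradient of this function is polynomially bounded. This gives the $L^2(\Gamma_1)$ bound, with a larger $M$. For complex $u$, take real and imaginary parts. $\Box$

\subsection{Interior observation}

We reduce to the previous case by drilling a hole. It suffices to treat a rational ball $O$, on the event $\overline O\subset\Omega$. Conditioning on finitely many levels and absorbing them into $V_0$, we may assume that all the domains contain $\overline O$. Remove from $\Omega$ a small concentric ball, perturbed independently as in (\ref{model}), and call the result $\Omega'$. The preceding proof applies to $\Omega'$. Indeed, it only requires that each boundary component be a random graph over a smooth reference surface, and that the components stay apart. Primes will refer to $\Omega'$.

Suppose $u\in E(\sqrt k/2)$ is a unit vector with $\|Z^pu\|_{L^2(O)}\le t$ for all $p$. Take $\phi\in C_0^\infty(O)$ equal to one near the hole, and put $u_p=(1-\phi)Z^pu$. Then $\|u_p\|\le C8^{-p}$ and, by interpolation, $\|Z'u_p-u_{p+1}\|\le t_1:=k^Ct^{1/2}$.

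Let $\Pi$ be the projection onto $E'(\sqrt k)$. On its range $|Z'|\le1/4$, so $\|Z'^p\Pi u_0-\Pi u_p\|\le2t_1$. On its kernel $|Z'|>1/4$, so $\|(1-\Pi)u_p\|\le C4^q(8^{-q}+t_1)$ for every $q$. Thus $\|Z'^p\Pi u_0-u_p\|\le Ct_1^{1/3}$ for all $p$. Since $u_p$ vanishes near the hole, interpolation bounds $\pa_\eta Z'^p\Pi u_0$ on its boundary by $k^Ct^c$. If $t$ is a sufficiently large negative power of $k$, this contradicts the boundary estimate for $\Pi u_0$. By Fubini's theorem, the conclusion holds for almost every $\Omega$. $\Box$

\section{Observability and controllability}

\subsection{Proof of Theorem \ref{obs}}

In each case, $|b(\om)-b(\om')|\le C|\om-\om'|^\alpha$ for some $\alpha<1$. The $\lambda_j^\pm$ are not real, and $|\lambda_j^\pm|=\om_j$. We may assume $\ep\le\min(T/2,1/10)$. Put $s=M+2$, $m(\om)=\om^{-s/2}e^{-\ep b(\om)/2}$, and $y=\B w$. Write $\|mc\|^2$ for the left side of (\ref{obsineq}). Fix $\theta\in(\alpha,1)$, and a Gevrey function $\phi\ge0$ of integral one, supported in $[0,\ep]$, such that
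$$\hat\phi(z):=\int\phi(t)e^{zt}dt=O\big(e^{\ep|\Re z|-|z|^\theta}\big).$$

We first replace $Z$ by a time derivative. Let $z_0=\lambda^+(k^2)$ and $\Xi(\om)=(\lambda^+(\om)-z_0)/(4i\sqrt k)$. In the variable $\zeta=(\om-k^2)/(4\sqrt k)$, we have $\Xi=\zeta+o(1)$ for $|\zeta|\le2$. The inverse function maps $|\Xi|\le3/4$ into the unit disk. Hence $\zeta^p=\sum_qa_{pq}\Xi^q$, with $|a_{pq}|\le(4/3)^q$. Theorem \ref{cluster} now gives
\begin{equation}\label{xi}
\|u\|\le3k^M\max_{q\le4M+8}\|\B(2\Xi(A))^qu\|,\qquad u\in E(k^{1/4}).
\end{equation}
Larger $q$ can be omitted because $|2\Xi|\le k^{-1/4}$ on this space.

Suppose first that $w$ contains only eigenvalues greater than a large number $\Lambda$, and let $k^2\ge\Lambda-1$. For $q\le4M+8$,
$$\int\phi\,\Big(\frac{\pa_t}{2i\sqrt k}\Big)^q(e^{-z_0t}y)\,dt=\sum_{j,\pm}c_j^\pm\hat\phi(\lambda_j^\pm-z_0)\Big(\frac{\lambda_j^\pm-z_0}{2i\sqrt k}\Big)^q\B\f_j .$$
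Integration by parts bounds the left side by $Ce^{\ep b(k^2)/2}\|y\|_{L^2(0,T/2)}$. The terms with sign $+$ and $|\om_j-k^2|\le k^{1/4}$ form $\B(2\Xi(A))^qu$, where $u$ does not depend on $q$. For all other terms, $d=|\lambda_j^\pm-z_0|\ge\max(k^{1/4},|\om_j-k^2|)$ and $|\Re(\lambda_j^\pm-z_0)|\le Cd^\alpha$. After multiplication by $k^Mm(k^2)$, such a term is at most $Cm(\om_j)|c_j^\pm|e^{-d^\theta/2}$. Finally, $|\hat\phi(\lambda_j^+-z_0)|\ge1/2$ when $|\om_j-k^2|\le1$. By (\ref{xi}), Cauchy--Schwarz, and Weyl's bound,
$$\sum_{|\om_j-k^2|\le1}m(\om_j)^2|c_j^+|^2\le Ck^{-4}\|y\|^2_{L^2(0,T/2)}+Ce^{-ck^{\theta/4}}\|mc\|^2 .$$
The same holds for $c_j^-$ by conjugation. Sum over $k^2$. For $\Lambda$ large the last term is absorbed, and we obtain (\ref{obsineq}) on $(0,T/2)$.

For general $w$, we remove the low modes as in \cite{H}. For each $\lambda=\lambda_j^\pm$ with $\om_j\le\Lambda$, apply
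$$w\mapsto w-\int_0^1e^{-\lambda\delta x}w(\cdot+\delta x)\,dx .$$
This kills the mode $\lambda$, and multiplies the others by factors tending to one. For all but countably many $\delta$, none of these factors vanishes. Taking $\delta$ small, we conclude that the part of $\|mc\|$ with $\om_j>\Lambda$ is at most $C\|y\|_{L^2(0,T)}$.

Let $y_0$ be the observation of the low modes, and $d$ the number of their distinct exponents. Take a function $\phi_1$ like $\phi$, with support so small that $\hat\phi_1$ vanishes at none of these exponents. By the bound on the high modes, the moments $\int\phi_1\pa_t^qy_0$, $q<d$, are $O(\|y\|_{L^2(0,T)})$. If the moments all vanish, a Vandermonde determinant shows that $\B$ annihilates the eigenfunction multiplying each exponential. By unique continuation, these eigenfunctions are zero. Thus the moments bound the finitely many low coefficients. $\Box$

\subsection{Proof of Theorem \ref{control} and Corollary \ref{cor}}

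Let $w$ be a finite sum as above, and $\tilde w(t)=w(T-t)$. By (\ref{modes}), $(f,g)$ is a null control if and only if, for all such $w$,
$$\int_{\Sigma_1}(g\,\pa_\eta\tilde w-f\,\pa_\eta A\tilde w)=-\langle u^1,w(T)\rangle-\langle u^0,w_t(T)+b(A)w(T)\rangle .$$
The right side is at most
$$C(\|u^0\|_{X^q}+\|u^1\|_{X^q})\Big(\sum\om_j^{2-q}e^{-Tb(\om_j)}|c_j^\pm|^2\Big)^{1/2}.$$
Take the exponent in Theorem \ref{control} to be $s+2$, with $s$ from Theorem \ref{obs}. In each of the cases A, B, C, the last sum is then bounded by the left side of (\ref{obsineq}) for small $\ep$. The Hahn--Banach and Riesz theorems give $g$. Applying (\ref{obsineq}) to $Aw$ gives $f$. When $b=0$, time reversal gives arbitrary final states.

Part A of the corollary is (\ref{obsineq}) with $b=0$ and $c_j^-=0$. For part B, suppose $a\ge c$ on $O$. Since $\|e^{itA}u-e^{itk^2}u\|\le t\|(A-k^2)u\|$, part A gives, for all large real $k$,
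$$\|u\|\le Ck^s\big(\|u\|_{L^2(O)}+\|(A-k^2)u\|\big).$$
If $(A-k^2\pm ika)u=F$, then $k\|a^{1/2}u\|^2\le\|F\|\|u\|$, and hence $\|u\|\le k^C\|F\|$. So the generator $\mathcal A$ of the damped wave semigroup has a polynomially bounded resolvent on $i\R$, where it has no spectrum by unique continuation. By \cite[Theorem 2.4]{BT}, this implies that $e^{t\mathcal A}\mathcal A^{-1}$ has norm $O(t^{-\delta})$ for some $\delta>0$. $\Box$

\section{Appendix}

{\bf Proof of Lemma \ref{sparse}:} Put $\ep=\tau^{3/2}$. For each cell $Q$, let $A_Q$ be the matrix of the form $\int_Q|La|^2d\nu$. The case $U=\emptyset$ gives $\sum A_Q\ge K^{-2}$. Let $J$ be a large fixed integer and $\Theta=10\log K$. Minimize
$$\log\det G-\ep\sum_Q\theta_Q,\qquad G=\sum_Qe^{\theta_Q}A_Q,$$
over $\theta_Q\in[-J\Theta,0]$. The numbers $l_Q=e^{\theta_Q}\mathrm{tr}(G^{-1}A_Q)$ sum to $d$. At the minimum, $l_Q\ge\ep$ if $\theta_Q<0$, and $l_Q\le\ep$ if $\theta_Q>-J\Theta$.

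Let $U_i$ consist of the cells with $\theta_Q<-i\Theta$, so that $\#U_i\le d/\ep$. Let $G'\le G$ be the part of the sum over $U_{i+1}$. On the subspace associated with $U_i$, we have $G\ge e^{-i\Theta}K^{-2}$ and $G'\le e^{-(i+1)\Theta}K^3$. By the min-max principle,
$$\ep\,\#U_{i+1}\le\mathrm{tr}(G^{-1}G')\le C\tau^2\#U_i+dK^{-5}.$$
Thus $\#U_{i+1}\le C\tau^{1/2}\#U_i+K^{-3}$. Since $\tau$ is a fixed negative power of $k$, the set $U_{J-1}$ is empty for a suitable $J$. Hence $l_Q\le\ep$ for every cell.

Let $\nu'=e^{\theta_Q}\nu$ on $Q$, and let $f_1,\dots,f_d$ be a basis of the range of $L$, orthonormal in $L^2(\nu')$. Choose $x_1,\dots,x_d$ at random, with density $(\det S)^2/d!$ with respect to $\nu'^{\otimes d}$, where $S=(f_i(x_j))$. Expanding the determinant shows that the expected number of points in $Q$ is $l_Q$. Each squared minor of order $d-1$ has integral at most $(d-1)!\,K$, so Cramer's rule gives $\mathbb E\|S^{-1}\|_{HS}^2\le dK$. With probability at least $3/4$, therefore,
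\begin{equation}\label{frame}
|a|\le K^C\max_j|La(x_j)|\quad\mbox{for all }a .
\end{equation}

Let $\mathcal P$ be a finite subset of the set in the lemma, with mutual distances greater than $4K^Ct$. For each $a\in\mathcal P$, with probability at least $3/4$, at most $4\ep m$ of the points lie in its exceptional cells. So some sample satisfies (\ref{frame}) and has this property for half of $\mathcal P$. Round the values $La(x_j)$ towards zero, to multiples of $2t$. By (\ref{frame}), the resulting vectors are distinct. For half of $\mathcal P$ they have at most $4\ep m$ nonzero entries. Thus $\#\mathcal P\le2(3dK^2/t)^{4\ep m}$, and a maximal $\mathcal P$ is the required net. $\Box$

\medskip
{\bf Proof of Lemma \ref{billiard}:} We first show that, almost surely, almost no path returns to its starting point. We use the following consequence of Fubini's theorem: if a function is $C^1$ in one variable, its derivative in that variable vanishes almost everywhere on its zero set.

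Parametrize paths $x_0,\dots,x_p$ by $(\xi,y_0,y_1)$, where $x_i=y_i+V(y_i)\eta_0(y_i)$. Let $\mathcal L$ be the length, and $\theta_i$ the direction from $x_i$ to $x_{i+1}$. At almost every point of $\{x_p=x_0\}$, the first derivatives of $x_p-x_0$ vanish. The reflection law then gives $\nabla_{y_1}\mathcal L=0$ and, if $y_0\notin\mathrm{supp}\,\chi_{j,l}$,
$$\frac{\pa\mathcal L}{\pa\xi_{j,l}}=2^{-\mu j}\sum_{i=1}^{p-1}c_i\chi_{j,l}(y_i),\qquad c_i=(\theta_{i-1}-\theta_i)\cdot\eta_0(y_i)>0 .$$
Differentiating both identities in the same way, we find that the $y_1$-gradient of this sum vanishes almost everywhere on $\{x_p=x_0\}$. Also, $\pa y_i/\pa y_1$ is the identity almost everywhere on $\{y_i=y_1\}$. For large $j$, a support containing $y_1$ contains no vertex different from $y_1$. It follows that
$$\Big(\sum_{y_i=y_1}c_i\Big)\nabla\chi_{j,l}(y_1)=-\chi_{j,l}(y_1)\sum_{y_i=y_1}\nabla_{y_1}c_i ,$$
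so $\sup_{j,l}|\nabla\chi_{j,l}(y_1)|<\infty$. But every ball of radius $C2^{-j}$ contains a ball of radius $c2^{-j}$ on which some $|\nabla\chi_{j,l}|\ge c2^j$. By Lebesgue's density theorem, such $y_1$ form a null set. This proves the assertion.

Write $x\sim y$ if the segment $xy$ is a chord of $\Omega$, transversal at both ends. This relation is open and symmetric. By Sard's theorem, almost every inward direction at any given point yields such a chord. The billiard map preserves a finite measure. By Poincar\'e recurrence and the previous step, almost every chord starting in an open set $G$ continues to a path that returns to $G$, after at least two chords, with no repeated vertex. Hence $x\in\overline{G^{(i)}}$ and $y\sim x$ imply $y\in\overline{G^{(i+1)}}$.

The graph of $\sim$ is connected. Indeed, nearby points have a common neighbor, so each of its components is a union of components of $\Gamma$. If there were more than one, take a shortest segment joining one of them to the rest of $\Gamma$. It is normal at both ends. It lies in $\Omega$, because each component of $\R^N\setminus\overline\Omega$ has connected boundary. This is a contradiction. By compactness the graph has finite diameter $I_0$, so $G^{(I_0)}$ is dense.

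Finally, fix $x\in\Gamma$. The inward directions at $x$ whose chord ends transversally in $G^{(I_0)}$ form an open dense set. This set meets its mirror image about the normal. So $x\in(G^{(I_0)})^*$, and we may take $I=I_0+1$. $\Box$

\end{document}
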